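# Shared Function Bases for Functional Neighborhood Selection: Nonexistence and a Maximum Volume Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional neighborhood selection learns a conditional independence graph by regressing each random function on the others, after all functions have been truncated in one shared orthonormal basis. Its guarantees assume that this basis has small truncation bias. We ask whether such a basis can always be chosen from the marginal covariance operators, and show that it cannot. We construct four covariance operators for which, in every orthonormal basis, a least-squares projection onto the first $M$ basis functions has norm at least $c\log M$ for a set of $M$ of density one. This order is exact for the example. Consequently, there are six marginal laws such that every basis gives unbounded coefficients to a non-neighbor in some Gaussian model with these marginals and Hilbert–Schmidt regression operators. The obstruction is that the subspaces spanned by a basis are nested. For any $q$ predictors, the $M$-dimensional subspace maximizing the product of the generalized variances has projection norms at most $1/\sin(\pi/2q)$, and its truncation bias always tends to zero. We give an ascent algorithm and a finite-sample recovery guarantee that needs no bias, eigengap or irrepresentability condition.

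## 1 Introduction

In a functional graphical model, each node carries a random curve, such as the signal of a brain region, and missing edges record conditional independence. Curves are infinite dimensional, so most estimators first replace them by finitely many scores. This step can create edges that the curves do not have.

Zhao, Zhai, Wang and Kolar (2024) estimate the neighborhood of a node by a penalized regression of scores on scores. A distinctive feature of their method is that all curves in one regression are expanded in the same basis. They assume that the regression operators are Hilbert–Schmidt, and that in the chosen basis a ratio of truncation bias to signal is eventually small. Their recovery theorems then apply to every truncation level $M$ beyond a threshold $M^*$. They discuss fixed bases, the functional principal component (FPCA) basis of the response, and the eigenbasis of the average covariance, and they describe their guidance as heuristic.

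Each of these choices uses at most the marginal covariance operators. This suggests a question that appears not to have been asked.

> Given the marginal covariance operators, is there always one orthonormal basis in which the truncated regression converges to the true regression, whatever the dependence between the nodes?

For a single predictor, its own FPCA basis works. We show that the answer is no in general, already with six nodes. The failure occurs at the population level and produces false neighbors.

We then show that the answer becomes yes if the shared subspace is chosen afresh for each $M$. The estimator only uses the span of the first $M$ basis functions, so nothing requires these spans to be nested. A suitable rule is to maximize a product of determinants, where FPCA maximizes a trace.

In summary, we obtain three results.

1. For certain marginals, every basis is unstable at almost all truncation levels and can select a false neighbor at arbitrarily large levels (Theorems 1 and 2).
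2. For all marginals, maximum volume subspaces are stable at every level and recover the neighborhood at all large levels (Theorems 3 and 4).
3. For all marginals, some basis works along a subsequence of levels (Proposition 3). Thus "almost all" in the first result cannot be replaced by "all large".

### 1.1 Related Work

Qiao et al. (2019) expand each node in its own FPCA basis. Zapata et al. (2022) obtain a shared basis from a structural assumption, partial separability. Mapelli et al. (2026) use a shared basis for each nodewise regression in a conditional model. Li et al. (2026) quantify how truncation changes the graph, working in the known eigenbases of a product reference measure. Waghmare et al. (2025) avoid truncation. They also note that Hilbert–Schmidt regression operators make the correlation operator an invertible Hilbert–Schmidt perturbation of the identity. The first part of our Proposition 1 is an analogue in the original function norm. To our knowledge, none of this work addresses whether a good shared basis exists.

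Seidman (1980) showed that least-squares projection can diverge for a compact operator in a badly chosen basis. In that setting the singular basis repairs the problem, whereas our example excludes all bases at once. Gantumur (2026) studies nested Galerkin spaces that are assumed to be uniformly stable. Nested versions of subspace learning and multi-group PCA are considered by Szwagier and Pennec (2025) and Matakos et al. (2025), and Fries et al. (2026) show that sequential and joint worst-case PCA can differ. Those papers concern criteria such as explained variance, which do not control regression coefficients.

Our lower bound ends with the Hilbert matrix argument for triangular truncation (Kwapień and Pełczyński, 1970). The matching construction uses Cauchy–Toeplitz matrices, whose conditioning was studied by Tyrtyshnikov (1991).

The determinant objective is known. Peregudin (2026) determines how well its optimal value can be approximated and traces its history. Bounding coefficients by maximizing a volume is a classical device for one matrix (Gu and Eisenstat, 1996; Goreinov and Tyrtyshnikov, 2001). We combine it with the trigonometric argument used for the spherical plank problem by Ortega-Moreno (2021) and Y. Zhao (2022), which is the source of the constant $1/\sin(\pi/2q)$.

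### 1.2 Notation

Let $\mathbb H$ be a real, separable, infinite dimensional Hilbert space, and put $(x\otimes y)f=\langle y,f\rangle x$. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\lambda_m(A)$ for the $m$-th largest eigenvalue of $A$. The orthogonal projection onto $V$ is $P_V$, or $P$ when $V$ is clear, and $P^\perp=I-P$.

For a covariance operator $A$ and a nonzero finite dimensional $V$, let $A[V]=PAP$. When $A[V]$ is positive definite on $V$, we write $A[V]^{-1}$ for its inverse on $V$, extended by zero. The *least-squares projection* is

$$\Pi_V(A)=A[V]^{-1}A.$$

It is the projection onto $V$ that is orthogonal for $\langle A\cdot,\cdot\rangle$. With $\Pi=\Pi_V(A)$, we have

$$A\Pi=\Pi^*A,\qquad A^{1/2}\Pi=P_{A^{1/2}V}A^{1/2},\qquad \|\Pi\|^2=\|I-\Pi\|^2=1+\|\Pi-P\|^2. \tag{1}$$

For an orthonormal basis $\{\phi_m\}$, we put $V_M=\operatorname{span}(\phi_1,\dots,\phi_M)$. Logarithms are natural.

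### 1.3 Outline of the Paper

Section 2 sets up the model and reduces truncation bias to projection norms. Section 3 gives the algorithm, Section 4 states the main results, and Section 5 lists what remains open. Proofs are collected in the appendices.

## 2 Methodology

### 2.1 Functional Graphical Model

Let $g=(g_1,\dots,g_p)$ be a centered Gaussian element of $\mathbb H^p$. Its covariance operator $K$ has blocks $K_{kl}=\mathbb E[g_k\otimes g_l]$, and $K_k=K_{kk}$ are the marginal covariances. The neighborhood $\mathscr N_j$ consists of the nodes $k\ne j$ such that $g_j$ and $g_k$ are dependent given all other nodes.

**Assumption 1.** The operator $K$ is injective, and for every $j$ there are Hilbert–Schmidt operators $B_{jk}$ with $\mathbb E[g_j\mid g_{-j}]=\sum_{k\ne j}B_{jk}g_k$.

This is Assumption 1 of Zhao et al. (2024), together with injectivity, which makes the $B_{jk}$ unique. We fix a target $j$ and write $S=\{1,\dots,p\}\setminus\{j\}$, $q=p-1$ and $B_j=(B_{jk})_{k\in S}$.

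### 2.2 Regression in a Shared Subspace

Given $n$ independent copies $(g_{i1},\dots,g_{ip})$ of $g$ and an $M$-dimensional subspace $V$, the estimator of Zhao et al. (2024) is

$$\hat B_j\in\arg\min_{B_k=PB_kP}\ \frac1{2n}\sum_{i=1}^n\Big\|Pg_{ij}-\sum_{k\in S}B_kg_{ik}\Big\|^2+\gamma_n\sum_{k\in S}\|B_k\|_{\rm HS}, \tag{2}$$

with $\hat{\mathscr N}_j=\{k:\|\hat B_{jk}\|_{\rm HS}>\epsilon\}$. Let $B_j^V$ be the population coefficient in the regression of $Pg_j$ on $(Pg_k)_{k\in S}$. For fixed $V$ and $\gamma_n\to0$, we have $\hat B_j\to B^V_j$ almost surely; see (13). The truncation bias is therefore $B_j^V-B_j$.

**Proposition 1.** *Let $K$ be injective. Assumption 1 holds if and only if $K_{kl}=R_{kl}K_l$ with $R_{kl}$ Hilbert–Schmidt for all $k\ne l$. In that case $\mathscr N_j=\{k:B_{jk}\neq0\}$. Put $R_{kk}=0$ and $R^V_{kl}=PR_{kl}\Pi_V(K_l)^*$, and form block operators by restricting the indices. Then*

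$$B_j=R_{jS}(I+R_{SS})^{-1},\qquad B_j^V=R^V_{jS}(I+R^V_{SS})^{-1}, \tag{3}$$

*where both inverses are bounded, and*

$$\|R^V_{kl}-R_{kl}\|_{\rm HS}\le\|\Pi_V(K_l)\|\,\|R_{kl}-PR_{kl}P\|_{\rm HS}. \tag{4}$$

*Proof.* See Appendix A.1.

Thus the bias vanishes along any sequence of subspaces for which $P_V\to I$ strongly and the norms $\|\Pi_V(K_k)\|$, $k\in S$, stay bounded. Neither condition involves the dependence between nodes.

### 2.3 Choice of Subspace

A *maximum volume subspace* of dimension $M$ is a maximizer of

$$F(V)=\prod_{k\in S}\det K_k[V],\qquad \dim V=M,$$

where the determinants are taken on $V$. To describe its properties, we write

$$\Pi_k=\Pi_V(K_k),\quad T_k=\Pi_k-P,\quad \bar T=\frac1q\sum_{k\in S}T_k,\quad \Omega_k=K_k(I-\Pi_k),\quad \kappa_k=\lambda_M(K_k[V]).$$

The operator $T_k$ vanishes on $V$ and maps $V^\perp$ into $V$. The operator $\Omega_k$ is the conditional covariance of $g_k$ given $Pg_k$.

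## 3 Optimization Algorithm

Global maximization of $F$ is unnecessary. For unit vectors $v\in V$ and $u\perp V$, let $V(t)$ be obtained by replacing the direction $v$ with $v\cos t+u\sin t$. Lemma 1 gives $F(V(t))/F(V)$ as an explicit trigonometric polynomial.

**Algorithm 1 (Volume ascent).** Start from any $M$-dimensional $V$ with $F(V)>0$.

1. Form the following pairs $(u,v)$, skipping zero operators: a leading singular pair of $\bar T$; a leading singular pair of each $T_k$; and, for each $k$, a leading eigenvector of $\Omega_k$ together with an eigenvector of $K_k[V]$ for $\kappa_k$.
2. If $F(V(t))>(1+1/M)F(V)$ for one of these pairs and some $t$, replace $V$ by $V(t)$ and return to Step 1. Otherwise output $V$.

**Proposition 2.** *For any covariance operators of rank at least $M$, Algorithm 1 stops after at most $2M\log(\sup F/F(V_{\rm start}))$ rotations. Its output satisfies, for all $k\in S$,*

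$$\|\Pi_k\|\le2q,\qquad \|\Omega_k\|\le2q^2\kappa_k,\qquad \|\bar T\|\le\frac2{\sqrt M},\qquad \frac{\lambda_M(K_k)}{5q^2}\le\kappa_k\le\lambda_M(K_k). \tag{5}$$

*Proof.* See Appendix A.2.

With data, the algorithm is applied to $\hat K_k=n^{-1}\sum_ig_{ik}\otimes g_{ik}$. It can be run inside the span of the observed curves, from a generic starting subspace.

## 4 Theoretical Properties

### 4.1 Prior Fixed Function Basis

Fix an orthonormal basis $e_1,e_2,\dots$ and define $G$ by

$$Ge_1=e_1,\qquad Ge_{i+1}=e_{i+1}-2^{-i}e_i.$$

Then $\|G\|\le3/2$ and $\|G^{-1}\|\le2$. Let $U$ be the orthogonal operator that fixes $e_1$ and shifts each dyadic block cyclically. That is, for $N=1,2,4,\dots$,

$$Ue_i=e_{i+1}\quad(N<i<2N),\qquad Ue_{2N}=e_{N+1}.$$

Our four injective covariance operators are given by

$$A_1e_i=2^{-i^2}e_i,\qquad A_2=G^*A_1G,\qquad A_3=UA_1U^*,\qquad A_4=UA_2U^*.$$

**Theorem 1 (Instability of Every Shared Basis).**

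*(a) Let $0<c<1/(2\pi)$. For every orthonormal basis, the number of $M\le N$ with*

$$\max_{1\le l\le4}\|\Pi_{V_M}(A_l)\|\le c\log M$$

*is at most $N^{2\pi c+o(1)}$. In particular, these $M$ have density zero.*

*(b) There is an orthonormal basis with $\max_{l}\|\Pi_{V_M}(A_l)\|=O(\log M)$.*

*Proof.* See Appendix A.3.

The idea is as follows. The span of any $M$ eigenvectors is stable for $A_1$. The small perturbation $A_2$ removes this freedom and forces a stable subspace to take the coordinates essentially in the order of their variances. The pair $A_3,A_4$ forces a second order, in which $e_{N+1}$ is last in its block instead of first. One subspace can serve both orders, but a long nested chain of subspaces cannot.

We next turn this instability into a false neighbor. Let $A_0e_i=i^{-2}e_i$, and consider six nodes $(Y,X,Z_1,\dots,Z_4)$ with marginal covariances $(A_0,A_0,A_1,\dots,A_4)$.

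**Theorem 2 (False Neighbors in Every Shared Basis).** *Take any orthonormal basis and any set $\mathcal M\subseteq\mathbb N$ of positive upper density. There are an index $l$ and a Gaussian law with these marginals, satisfying Assumption 1, such that $\mathscr N_Y=\{X\}$ and*

$$\sup_{M\in\mathcal M}\|B^{V_M}_{YZ_l}\|_{\rm HS}=\infty.$$

*Proof.* See Appendix A.4.

The marginals are fixed before the basis, so the theorem covers every rule that computes a basis from them. Since $\hat B_j\to B_j^V$, we obtain the following.

**Corollary 1.** *Under this law, for every threshold $\epsilon$ there are infinitely many $M\in\mathcal M$ with the following property. If $\gamma_n\to0$, then almost surely the estimator (2) with $V=V_M$ selects the non-neighbor $Z_l$ for all large $n$.*

### 4.2 Maximum Volume Subspaces

**Theorem 3 (Stability Without Nesting).** *Let $K_k$, $k\in S$, be injective covariance operators.*

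*(a) For every $M$, a maximum volume subspace exists, and every such subspace satisfies*

$$\max_{k\in S}\|\Pi_k\|\le\frac1{\sin(\pi/2q)}.$$

*(b) Along any sequence of these subspaces with $M\to\infty$, we have $\|B_j^V-B_j\|_{\rm HS}\to0$ for every law that has these marginals and satisfies Assumption 1.*

*Proof.* See Appendix A.5.

The proof of (a) is valid in any dimension, and its constant is sharp already in the plane. For $q\ge2$, take $K_k=u_k\otimes u_k+\eta I$ with $u_k=(\cos(k\pi/q),\sin(k\pi/q))$, and let $\eta\to0$. For the line through a unit vector $v$, we have $\|\Pi_k\|\to1/|\langle u_k,v\rangle|$, uniformly away from $u_k^\perp$. The maximizers of $F$ approach bisectors of consecutive lines $u_k^\perp$, which gives equality in the limit. Moreover, every line makes an angle in $[\pi/2q,\pi/q]$ with some $u_k^\perp$. No other choice can therefore achieve less than $1/\sin(\pi/q)$ in the limit.

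For the sample version, let $\tau=\min_{k\in\mathscr N_j}\|B_{jk}\|_{\rm HS}$, with $\tau=\infty$ if $\mathscr N_j$ is empty. Let $\sigma_M=\min_{k\in S}\lambda_M(K_k)$.

**Theorem 4 (Neighborhood Recovery with a Data-Dependent Subspace).** *Suppose Assumption 1 holds and $0<\epsilon<\tau/2$. There are constants $M^*$ and $C$, depending only on the law and on $\epsilon$, with the following property. Let $\delta\in(0,1)$ and*

$$M\ge M^*,\qquad n\ge C\sigma_M^{-2}\log(2/\delta),\qquad 0\le\gamma_n\le\sigma_M/C.$$

*Compute $V$ by Algorithm 1 and $\hat B_j$ by (2) from the same sample. Then, with probability at least $1-\delta$, we have $\|\hat B_j-B_j\|_{\rm HS}\le\epsilon$ and $\hat{\mathscr N}_j=\mathscr N_j$.*

*Proof.* See Appendix A.6.

A union bound over $j$ gives recovery of the whole graph. As in Zhao et al. (2024), the threshold $M^*$ does not depend on $n$. Here its existence follows from Assumption 1 alone, and the subspace need not estimate any population subspace. However, our constants depend on the law, and hence on $p$. We do not claim a sample size logarithmic in $p$.

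### 4.3 Consequences for the Choice of Function Basis

The exceptional levels in Theorem 1(a) cannot be removed.

**Proposition 3.** *For any injective covariance operators $K_k$, $k\in S$, there are an orthonormal basis and levels $M_1<M_2<\cdots$ such that*

$$\limsup_{i\to\infty}\max_{k\in S}\|\Pi_{V_{M_i}}(K_k)\|\le1/\sin(\pi/2q).$$

*Proof.* See Appendix A.7.

By Proposition 1, the bias in this basis vanishes along $(M_i)$ under Assumption 1.

The proof of Proposition 1 also applies when each node $k$ has its own subspace. If that subspace is spanned by leading eigenfunctions of $K_k$, then $\Pi_k$ is an orthogonal projection. Node-specific FPCA therefore always has vanishing bias under Assumption 1. A rule based on the marginals can thus be universally consistent with nested subspaces, or with shared subspaces, but not with subspaces that are both nested and shared.

## 5 Conclusion

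No rule based on the marginal covariances can supply a universally valid shared basis for functional neighborhood selection. Maximizing volume separately at each truncation level supplies universally valid shared subspaces.

Several questions remain. The law in Theorem 2 depends on the basis, so we do not exclude a basis built from the entire joint law. Our example uses four operators with very fast eigenvalue decay, and we have not determined whether fewer operators or slower decay suffice. Finally, $\log M$ is the exact order for these four operators, but other operators might force faster growth.

## A Technical Proofs

The lemmas used here are proved in Appendix B.

### A.1 Proof of Proposition 1

Suppose Assumption 1 holds, and let $B=(B_{kl})$ with $B_{kk}=0$. The residual of each node is uncorrelated with the other nodes. Hence $D=(I-B)K$ is block diagonal, and its blocks $D_k$ are the residual covariances. Taking adjoints gives $D=K(I-B^*)$.

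Suppose $D_kf=0$, and let $\mathbf f\in\mathbb H^p$ have $f$ in position $k$ and zeros elsewhere. Injectivity of $K$ gives $\mathbf f=B^*\mathbf f$, whose $k$-th component reads $f=0$. Thus $D$ is injective, and so is $I-B^*$. By the Fredholm alternative, $I-B$ is invertible. Therefore $K=(I+J)D$ with $J$ Hilbert–Schmidt.

In particular, $K_l=(I+J_{ll})D_l=D_l(I+J_{ll}^*)$. Since $K_l$ is injective, $I+J_{ll}$ is invertible. For $k\ne l$ we obtain $K_{kl}=J_{kl}(I+J_{ll})^{-1}K_l$, as required.

Conversely, suppose the $R_{kl}$ exist, and let $S'$ be any set of nodes not containing $j$. With $\Delta=\operatorname{diag}(K_k)_{k\in S'}$,

$$K_{S'S'}=(I+R_{S'S'})\Delta=\Delta(I+R_{S'S'}^*).$$

So $I+R_{S'S'}$ is invertible by the same argument. The Hilbert–Schmidt operator $B'=R_{jS'}(I+R_{S'S'})^{-1}$ satisfies $B'K_{S'S'}=K_{jS'}$, and hence $\mathbb E[g_j\mid g_{S'}]=B'g_{S'}$. Taking $S'=S$ proves Assumption 1 and the first formula in (3).

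By Gaussianity, $k\notin\mathscr N_j$ exactly when the conditional means for $S'=S$ and $S'=S\setminus\{k\}$ agree. By uniqueness of the coefficients, this means $B_{jk}=0$.

Write $\Pi_l=\Pi_V(K_l)$. Since $K_lP=\Pi_l^*K_l[V]$, we have $PK_{kl}P=R^V_{kl}K_l[V]$ for $k\ne l$. The covariance of $(Pg_k)_{k\in S}$ is therefore

$$\Sigma_V=(I+R^V_{SS})\Delta_V,\qquad \Delta_V=\operatorname{diag}(K_k[V])_{k\in S}. \tag{6}$$

Both $\Sigma_V$ and $\Delta_V$ are invertible on $V^q$. Hence so is $I+R^V_{SS}$, which is the identity on the orthogonal complement. The normal equation $B_j^V\Sigma_V=R^V_{jS}\Delta_V$ gives the second formula in (3).

Finally, $I-\Pi_l^*=P^\perp(I-\Pi_l^*)$, so

$$R_{kl}-R_{kl}^V=P^\perp R_{kl}+PR_{kl}P^\perp(I-\Pi_l^*).$$

The two terms have orthogonal ranges, and (1) gives (4). ∎

### A.2 Proof of Proposition 2

Each rotation increases $\log F$ by at least $1/(2M)$, which bounds their number. At termination, Lemma 1 applies with $\eta=1/M$ to every tested pair. It gives

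$$\|T_k\|\le\sqrt2q,\qquad \|\Omega_k\|/\kappa_k\le2q^2,\qquad \|\bar T\|\le2/\sqrt M.$$

By (1), $\|\Pi_k\|^2\le3q^2$. The min–max principle gives $\kappa_k\le\lambda_M(K_k)$. Since $K_k=\Pi_k^*K_k[V]\Pi_k+\Omega_k$, it also gives

$$\lambda_M(K_k)\le\|\Pi_k\|^2\kappa_k+\|\Omega_k\|\le5q^2\kappa_k.\qquad∎$$

### A.3 Proof of Theorem 1

Let $Q_i$ be the orthogonal projection onto $\operatorname{span}(e_1,\dots,e_i)$, and write $\Pi_{l,M}=\Pi_{V_M}(A_l)$. We use the identities

$$\Pi_V(A_2)=G^{-1}\Pi_{GV}(A_1)G,\qquad \Pi_V(A_{l+2})=U\Pi_{U^*V}(A_l)U^*\quad(l=1,2). \tag{7}$$

**Part (a).** We prove a stronger statement, which is needed for Theorem 2. Let $N$ be a power of two. Call $M\in(N,2N]$ *tame* if

$$\|\Pi_{l,M}\|\le M^3\quad\text{and}\quad\|\Pi_{l,M}Q_N^\perp\|\le c\log M\qquad(l=1,\dots,4).$$

We show that $(N,2N]$ contains at most $N^{2\pi c+o(1)}$ tame levels. Every level counted in (a) is tame, so summing over blocks proves (a).

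Apply Lemma 3 to $V_M$ and to $U^*V_M$, with $L=8N^3$ and $h=\lceil\log^2N\rceil$. The resulting $\eta$ tends to zero faster than every power of $1/N$. Put $e=e_{N+1}$ and $x(M)=\Pi_{1,M}e$. For large $N$ and tame $M$, we obtain

$$\|Q_Mx(M)-e\|\le\eta,\qquad \|\Pi_{3,M}UQ_{M+h}^\perp\|\le\eta. \tag{8}$$

In particular, $\|Q_Nx(M)\|\le\eta$ and $1/2\le\|x(M)\|\le c\log(2N)$.

Split this range of norms into $N^{o(1)}$ intervals whose endpoints have ratio at most $1+1/\log N$. Classify the tame levels by the interval containing $\|x(M)\|$ and by the residue of $M$ modulo $h+1$. There are $N^{o(1)}$ classes, so it suffices to bound the size of one class $M_1<\dots<M_t$.

Write $x_a=x(M_a)$ and $D_b=\Pi_{1,M_b}-\Pi_{3,M_b}$. If $a\le b$, then $x_a\in V_{M_b}$ is fixed by both projections, so $D_bx_a=0$.

If $a>b$, nesting gives $\Pi_{1,M_b}x_a=x_b$. By (8), $x_a$ is within $\eta$ of $z=e+Q_{M_a}^\perp x_a$. This vector is orthogonal to

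$$U(\operatorname{ran}Q_{M_a-1})=\operatorname{span}(e_1,\dots,e_N,e_{N+2},\dots,e_{M_a}).$$

Since $M_a-1\ge M_b+h$, the second bound in (8) gives $\|\Pi_{3,M_b}x_a\|\le\eta\|z\|+L\eta=o(1)$. Hence $\|D_bx_a-x_b\|=o(1)$.

Set $y_b=Q_N^\perp D_b^*x_b/\|x_b\|^2$. Using $\|D_bQ_Nx_a\|\le2L\eta$, we find, uniformly in $a$ and $b$,

$$\langle x_a,y_b\rangle=\mathbf 1\{a>b\}+o(1),\qquad \|x_a\|\,\|y_b\|\le(2c+o(1))\log N.$$

Hilbert's inequality states that the matrix with entries $1/(a-b)$ and zero diagonal has norm at most $\pi$. Applying it coordinatewise gives

$$(1-o(1))\sum_{a>b}\frac1{a-b}\le\sum_{a\ne b}\frac{\langle x_a,y_b\rangle}{a-b}\le\pi t\,(2c+o(1))\log N.$$

The first sum is at least $t(\log t-1)$. Therefore $t\le N^{2\pi c+o(1)}$.

**Part (b).** For $N$ a power of two and $1\le m\le N$, put

$$w_b=\sum_{a=1}^N\frac{e_{N+a}}{a-b-1/2},\qquad V_{N+m}=\operatorname{ran}Q_N\oplus\operatorname{span}(w_1,\dots,w_m),$$

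and let $V_1=\operatorname{ran}Q_1$. By Lemma 4, $\dim V_M=M$ and $V_{2N}=\operatorname{ran}Q_{2N}$. These spaces are nested with dense union, so they come from an orthonormal basis.

Let $M=N+m$ with $m<N$. The projections of $w_1,\dots,w_m$ under $Q_M$ and under $UQ_MU^*$ have coordinate matrices $C_m$ and $-C_m^\top$, in the notation of Lemma 4. That lemma gives

$$\|w\|\le L\|Q_Mw\|\quad\text{for all }w\in W,\qquad L=O(\log M), \tag{9}$$

for $W=V_M$ and $W=U^*V_M$. When $m=N$, (9) is immediate. Since $Q_MGw=GQ_Mw-2^{-M}\langle w,e_{M+1}\rangle e_M$, (9) also holds for $GV_M$ and $GU^*V_M$ when $M$ is large, with a larger constant.

By (7), it remains to bound $\Pi_W(A_1)$ for an $M$-dimensional $W$ satisfying (9). Let $w=\Pi_W(A_1)f$ and $r=f-w$. Choose $w'\in W$ with $Q_Mw'=A_1^{-1}Q_Mr$, so that $\|w'\|\le L2^{M^2}\|Q_Mr\|$. Then

$$0=\langle A_1r,w'\rangle=\|Q_Mr\|^2+\langle A_1Q_M^\perp r,w'\rangle.$$

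This implies $\|Q_Mr\|\le L4^{-M}\|r\|$. By (9),

$$\|w\|\le L\|f\|+L^24^{-M}(\|f\|+\|w\|).$$

Hence $\|\Pi_W(A_1)\|\le2L+1$ for large $M$. ∎

### A.4 Proof of Theorem 2

**Step 1: unstable directions with small variance.** Take $c=1/10$. Tame levels have density zero, so infinitely many $M\in\mathcal M$ are not tame. For each of them we choose an index $l$ and a vector $w=w_M$ as follows.

- If $\|\Pi_{l,M}\|>M^3$ for some $l$, use (1) to choose a unit $u\perp V_M$ with $\|\Pi_{l,M}u\|\ge\|\Pi_{l,M}\|-1$, and put $w=M^{-2}u$. By compactness, $\|A_l^{1/2}u\|\le\|A_l^{1/2}P_{V_M}^\perp\|\to0$.
- Otherwise, choose $l$ and a unit $w\in\operatorname{ran}Q_N^\perp$ with $\|\Pi_{l,M}w\|>c\log M$. Here $\|A_l^{1/2}w\|\le2\cdot2^{-N^2/2}$, because $U$ commutes with $Q_N$ and $G$ maps $\operatorname{ran}Q_N^\perp$ into $\operatorname{ran}Q_{N-1}^\perp$.

Pass to an infinite set $\mathcal M'$ on which $l$ is constant. Write $Z=Z_l$, $A=A_l$ and $\Pi=\Pi_{l,M}$. In both cases, as $M\to\infty$ in $\mathcal M'$,

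$$\|w\|\le1,\quad M^2\|A^{1/2}w\|\to0,\quad\|\Pi w\|\to\infty,\quad\|\Pi\|\,\|A^{1/2}w\|=o(\|\Pi w\|). \tag{10}$$

**Step 2: a family of laws with the given marginals.** Consider the Hilbert–Schmidt operators $R$ such that $RA^{1/2}=A_0H$ for some Hilbert–Schmidt $H$. They form a Banach space under the norm $|R|=\|R\|_{\rm HS}+\|H\|_{\rm HS}$. Let $\mathcal O$ be the open set of pairs $(R,b)$, with $b\in\mathbb H$, such that $|R|<1/2$ and $\|b\|<1/2$.

For $(R,b)\in\mathcal O$, take independent centered Gaussian elements $Z_1,\dots,Z_4,\xi,\zeta$, and put

$$X=RZ+\xi,\qquad Y=\langle b,X\rangle e_1+\zeta.$$

Here $Z_k$ has covariance $A_k$, while $\xi$ and $\zeta$ have covariances $A_0-RAR^*$ and $A_0-\langle A_0b,b\rangle e_1\otimes e_1$. The last two operators dominate $\frac34A_0$. Hence the marginals are as prescribed and the joint covariance is injective.

The pairwise regression operators are

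$$R_{XZ}=R,\quad R_{ZX}=A^{1/2}H^*,\quad R_{YX}=e_1\otimes b,\quad R_{YZ}=e_1\otimes R^*b,$$

together with $R_{XY}=A_0b\otimes e_1$ and $R_{ZY}=AR^*b\otimes e_1$, where we used $A_0e_1=e_1$. All others vanish. By Proposition 1, Assumption 1 holds. If $b\neq0$, then $\mathscr N_Y=\{X\}$.

**Step 3: the truncated coefficient.** Let $V=V_M$ and $E=A_0[V]^{-1}$. Partialling out $PX$ gives $B^V_{YZ}=Pe_1\otimes\beta_M(R,b)$, where

$$\beta_M(R,b)=\Sigma^{-1}PAR^*(I-EA_0)b,\qquad \Sigma=P(A-AR^*ERA)P, \tag{11}$$

and $\Sigma$ is inverted on $V$. The operator $A_0^{1/2}EA_0^{1/2}$ is an orthogonal projection. Thus $AR^*ERA=A^{1/2}H^*A_0EA_0HA^{1/2}\preceq A/4$, and $\Sigma\succeq\frac34A[V]$. In particular, each $\beta_M$ is continuous on $\mathcal O$.

**Step 4: a small perturbation makes the coefficient large.** Call $(R,b)\in\mathcal O$ *finite* if $R=Q_iR$ for some $i$. Fix a finite pair and a small $\alpha>0$. For $M\in\mathcal M'$, choose a unit vector $x\in V_M^\perp\cap\operatorname{ran}Q_{M+1}$. By (10),

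$$|x\otimes w|\le1+(M+1)^2\|A^{1/2}w\|\le2$$

for large $M$. The four pairs

$$(R+s\alpha\,x\otimes w,\ b+s'\alpha x),\qquad s,s'\in\{-1,1\},$$

are finite and lie within distance $3\alpha$ of $(R,b)$. Since $Ex=0$, they have the same $\Sigma$ as $(R,b)$. By (11), the sum of their coefficients $\beta_M$ with signs $ss'$ equals $4\alpha^2z$, where $z=\Sigma^{-1}PAw$. So one of the four coefficients has norm at least $\alpha^2\|z\|$.

We claim that $\|z\|\to\infty$. From

$$\tfrac34\|A^{1/2}z\|^2\le\langle\Sigma z,z\rangle=\langle Aw,z\rangle$$

we get $\|A^{1/2}z\|\le\frac43\|A^{1/2}w\|$. The equation $\Sigma z=PAw$ can be rewritten as

$$z=\Pi w+\Pi R^*ERAz.$$

Because the pair is finite, $\|R^*ER\|\le\|A_0^{-1/2}R\|^2<\infty$, uniformly in $M$. Therefore $\|z-\Pi w\|=O(\|\Pi\|\,\|A^{1/2}w\|)$, and (10) proves the claim.

**Step 5: iteration.** Start from $(0,0)$. By Step 4 and continuity, we can choose increasing levels $M_t\in\mathcal M'$ and nested closed balls in $\mathcal O$, with finite centers and radii tending to zero, such that $\|\beta_{M_t}\|>t$ throughout the $t$-th ball. Their common point $(R,b)$ satisfies all these inequalities. In particular, $b\ne0$. Since $\|P_{V_M}e_1\|\to1$, the theorem follows. ∎

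### A.5 Proof of Theorem 3

On $M$-tuples in the unit ball of $\mathbb H$, consider the function

$$(v_1,\dots,v_M)\mapsto\prod_{k\in S}\det[\langle K_kv_a,v_b\rangle]_{a,b}.$$

It is weakly continuous because the $K_k$ are compact, so it attains its positive maximum. For independent vectors, it equals $F$ of their span times the $q$-th power of their Gram determinant. That determinant is at most one, with equality for orthonormal vectors. Hence the span of a maximizing tuple maximizes $F$.

At a maximizer, Lemma 1 applies with $\eta=0$ to every pair $(u,v)$. Thus

$$\|T_k\|\le\cot(\pi/2q),\qquad \bar T=0,\qquad \|\Omega_k\|\le2q^2\kappa_k\le2q^2\lambda_M(K_k).$$

Part (a) follows from (1), and part (b) from Lemma 2. ∎

### A.6 Proof of Theorem 4

We use Bernstein's inequality in Hilbert space (Bosq, 2000, Theorem 2.5). If $\xi_i$ are independent and centered, with $\mathbb E\|\xi_i\|^r\le\frac{r!}2v^2b^{r-2}$ for all integers $r\ge2$, then

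$$\mathbb P\Big(\Big\|\frac1n\sum_i\xi_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{nt^2}{2v^2+2bt}\Big).$$

For Gaussian $g$, the Karhunen–Loève expansion and Jensen's inequality give $\mathbb E\|g\|^{2r}\le(2\operatorname{tr}K)^rr!$. Hence $\mathbb E\|g\otimes g-K\|_{\rm HS}^r\le(4\operatorname{tr}K)^rr!$. Given a small constant $\theta>0$, we can therefore choose $C$ so that the sample covariance satisfies

$$\|\hat K-K\|_{\rm HS}\le\theta\sigma_M \tag{12}$$

with probability at least $1-\delta$. The rest of the proof is deterministic on this event. Hats denote quantities computed from $\hat K$, and implicit constants depend only on the law.

For small $\theta$, Weyl's inequality and (5) give $\hat\kappa_k\ge\sigma_M/(10q^2)$, and then $\kappa_k\ge\sigma_M/(20q^2)$. Since $P\hat K_k(I-\hat\Pi_k)=0$,

$$\Pi_k-\hat\Pi_k=K_k[V]^{-1}(K_k-\hat K_k)(I-\hat\Pi_k).$$

This has norm at most $40q^3\theta$. Together with (5), it yields

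$$\|\Pi_k\|\le3q,\qquad\|\Omega_k\|\le4q^2\lambda_M(K_k)+O(\theta),\qquad\|\bar T\|\le2/\sqrt M+O(\theta).$$

For small $\theta$ and large $M^*$, every subspace satisfying these bounds has

$$\|B_j^V-B_j\|_{\rm HS}\le\epsilon/2,\qquad\|(I+R_{SS}^V)^{-1}\|\le2\|(I+R_{SS})^{-1}\|.$$

Otherwise, a sequence of exceptions with $\theta\to0$ and $M\to\infty$ would contradict Lemma 2.

By (6), $\Sigma_V\succeq c_1\sigma_MI$ on $V^q$, where $c_1>0$ depends only on the law. If $\theta\le c_1/2$, then $\hat\Sigma_V\succeq(c_1/2)\sigma_MI$ there. The optimality condition for (2) gives, on $V^q$,

$$(\hat B_j-B_j^V)\hat\Sigma_V=P(\hat K_{jS}-K_{jS})-B_j^V(\hat\Sigma_V-\Sigma_V)-\gamma_n\Upsilon, \tag{13}$$

where the subgradient $\Upsilon$ satisfies $\|\Upsilon\|_{\rm HS}\le\sqrt q$. By (12), $\|\hat B_j-B_j^V\|_{\rm HS}=O(\theta(1+\epsilon)+1/C)$. This is at most $\epsilon/2$ after decreasing $\theta$ and increasing $C$.

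Thus $\|\hat B_j-B_j\|_{\rm HS}\le\epsilon$. Non-neighbors have estimated norm at most $\epsilon$, and neighbors have estimated norm at least $\tau-\epsilon>\epsilon$. ∎

### A.7 Proof of Proposition 3

Fix a finite dimensional $W$, and let $V$ maximize $F$ among $M$-dimensional subspaces containing $W$. Existence follows as in Appendix A.5, by holding an orthonormal basis of $W$ fixed. Lemma 1 applies with $\eta=0$ whenever $v\in V\cap W^\perp$. Hence

$$\|T_k^*f\|\le\cot(\pi/2q)\|f\|\quad\text{and}\quad\bar T^*f=0\qquad\text{for }f\perp W.$$

Since $\langle K_k[V]^{-1}v,v\rangle\ge1/\langle K_kv,v\rangle$, it also gives $\|\Omega_k\|\le2q^2\lambda_{M-\dim W}(K_k)$.

Let $M\to\infty$. Since $(I-\Pi_k^*)K_k=\Omega_k$, we have $\Pi_k^*f\to f$ on the dense subspace $\operatorname{ran}K_k$. As $W$ is finite dimensional, $\mathbb H=\operatorname{ran}K_k+W^\perp$. So the operators $\Pi_k^*$ are pointwise bounded, hence uniformly bounded, and they converge strongly to $I$.

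For $f\perp W$, we get $Pf=q^{-1}\sum_k\Pi_k^*f\to f$. For $f\in W$, we have $Pf=f$ and $T_k^*f\to0$. Thus $P\to I$ strongly and $\limsup\|T_k\|\le\cot(\pi/2q)$.

We can therefore choose strictly increasing subspaces $W_i$ with

$$\max_k\|\Pi_{W_i}(K_k)\|\le\frac1{\sin(\pi/2q)}+\frac1i,\qquad \max_{r\le i}\operatorname{dist}(e_r,W_i)\le\frac1i.$$

Any orthonormal basis adapted to this chain has the required property. ∎

## B Useful Lemmas

We use two facts about a trigonometric polynomial $\psi$ of degree at most $q$. The first is Bernstein's inequality, $\|\psi'\|_\infty\le q\|\psi\|_\infty$. The second is that, if $\psi$ is real and nonzero, its zeros are at distance at least $\pi/2q$ from every maximizer of $|\psi|$ (Y. Zhao, 2022; see Glazyrin et al., 2021, Lemma 2.1).

**Lemma 1.** *Let $F(V)>0$, and let $v\in V$ and $u\perp V$ be unit vectors. Put $a_k=\langle T_ku,v\rangle$ and $b_k=(\langle\Omega_ku,u\rangle\langle K_k[V]^{-1}v,v\rangle)^{1/2}$. Then*

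$$\frac{F(V(t))}{F(V)}=\prod_{k\in S}\big\{(\cos t+a_k\sin t)^2+b_k^2\sin^2t\big\}.$$

*If this is at most $1+\eta$ for all $t$, where $0\le\eta\le1$, then*

$$|a_k|\le\sqrt2q,\qquad b_k\le\sqrt2q,\qquad\Big|\sum_ka_k\Big|\le2q\sqrt\eta.$$

*If $\eta=0$, then $|a_k|\le\cot(\pi/2q)$.*

*Proof.* Let $V'=V\cap v^\perp$. The $k$-th determinant ratio is the ratio of the squared distances of $v\cos t+u\sin t$ and of $v$ from $V'$, measured with $\langle K_k\cdot,\cdot\rangle$. The squared distance of $v$ is $1/\langle K_k[V]^{-1}v,v\rangle$. Modulo $V'$, the rotated vector equals

$$(\cos t+a_k\sin t)v+\sin t\,(I-\Pi_k)u.$$

The vector $(I-\Pi_k)u$ is $K_k$-orthogonal to $V$ and has squared length $\langle\Omega_ku,u\rangle$. This proves the formula.

Let

$$\psi_0(t)=\prod_k(\cos t+a_k\sin t),\qquad\psi(t)=\prod_k(\cos t+(a_k+\mathrm ib_k)\sin t).$$

Then $|\psi_0|\le|\psi|\le\sqrt{1+\eta}$ and $\psi_0(0)=1$. Bernstein's inequality gives $\sum_kb_k\le|\psi'(0)|\le\sqrt2q$.

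If $a_k\ne0$, then $\psi_0$ has a zero $t_k$ with $|t_k|=\arctan(1/|a_k|)$. Hence $1\le\sqrt2q|t_k|\le\sqrt2q/|a_k|$. If $\eta=0$, then $0$ maximizes $|\psi_0|$, so $|t_k|\ge\pi/2q$ and $|a_k|\le\cot(\pi/2q)$.

Finally, $\|\psi_0''\|_\infty\le\sqrt2q^2$, so for every $t$,

$$1+t\sum_ka_k-q^2t^2\le\psi_0(t)\le1+\eta.$$

Maximizing the left side over $t$ gives the bound on $\sum_ka_k$. ∎

**Lemma 2.** *Suppose Assumption 1 holds. Consider a sequence of finite dimensional subspaces along which $\|\bar T\|\to0$ and, for all $k\in S$, $\|\Pi_k\|$ is bounded and $\|\Omega_k\|\to0$. Then $R^V_{SS}\to R_{SS}$ and $B_j^V\to B_j$ in Hilbert–Schmidt norm.*

*Proof.* We have $(I-\Pi_k^*)K_k=\Omega_k\to0$, and $K_k$ has dense range. By boundedness, $\Pi_k^*\to I$ strongly. Hence $P=q^{-1}\sum_k\Pi_k^*-\bar T^*\to I$ strongly. It follows that $PRP\to R$ in Hilbert–Schmidt norm for every Hilbert–Schmidt $R$. Now apply (4) and (3). ∎

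**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $\dim V=M$, and suppose $\Pi=\Pi_V(A_1)$ and $\Pi_V(A_2)$ both have norm at most $L$. If $h$ is an integer with $1\le h\le M$ and $\eta=C_0L^22^{-h}\le1$, then*

$$\|\Pi Q_{M+h}^\perp\|\le\eta,\qquad\|Q_M(I-\Pi)Q_h^\perp\|\le\eta.$$

*Proof.* All implicit constants are absolute. Put $\Gamma=\Pi_{GV}(A_1)$, so that $\|\Gamma\|\le3L$ by (7). For $\Xi\in\{\Pi,\Gamma\}$, the identity $A_1\Xi=\Xi^*A_1$ gives $A_1Q_i\Xi Q_i^\perp=Q_i\Xi^*Q_i^\perp A_1$. Therefore

$$\|Q_i\Xi Q_i^\perp\|\le4^{-i}\|\Xi\|. \tag{14}$$

Let $d_i=\langle\Pi e_i,e_i\rangle$ and $d_i'=\langle\Gamma e_i,e_i\rangle$. By (1), these are also the diagonal entries of the orthogonal projections onto $A_1^{1/2}V$ and $A_1^{1/2}GV$. Thus they lie in $[0,1]$, and $\sum_id_i=M$. Insert $I=Q_{i-1}+e_i\otimes e_i+Q_i^\perp$ between the factors of $\Pi^2=\Pi$. By (14),

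$$d_i(1-d_i)=O(L^24^{-i}). \tag{15}$$

We next show that a diagonal entry near $0$ cannot be followed by one near $1$. Since $(I-\Gamma)G\Pi=0$,

$$0=\langle G\Pi e_{i+1},(I-\Gamma)^*e_i\rangle.$$

By (14), replacing $G$ with $Q_iGQ_i^\perp=-2^{-i}e_i\otimes e_{i+1}$ changes the right side by $O(L^24^{-i})$. Hence $(1-d_i')d_{i+1}=O(L^22^{-i})$.

Similarly, $(I-\Pi)G^{-1}\Gamma=0$ gives

$$0=\langle G^{-1}\Gamma e_i,(I-\Pi)^*e_i\rangle.$$

Replacing $G^{-1}$ with $Q_iG^{-1}Q_{i-1}^\perp$ again costs $O(L^24^{-i})$. The latter operator is within $O(2^{-i})$ of $e_i\otimes e_i$, because $G^{-1}-I=G^{-1}(I-G)$. Hence $(1-d_i)d_i'=O(L^22^{-i})$. Combining the two estimates,

$$(1-d_i)d_{i+1}\le(1-d_i)d_i'+(1-d_i')d_{i+1}=O(L^22^{-i}). \tag{16}$$

Take $C_0$ large. By (15), rounding all $d_i$ with $i>h$ to $\{0,1\}$ incurs a total absolute error below $1/4$. By (16), the rounded sequence is nonincreasing. So there is a finite $m\ge h$ such that the rounded value is $1$ exactly for $h<i\le m$. Since $\sum_id_i=M$ and $0\le\sum_{i\le h}d_i\le h$, we obtain

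$$M\le m\le M+h.$$

Put $J=Q_m-Q_h$, $\Psi_1=Q_m^\perp\Pi Q_m^\perp$ and $\Psi_2=J(I-\Pi)J$. Then

$$\Psi_1-\Psi_1^2=Q_m^\perp\Pi Q_m\Pi Q_m^\perp,\qquad \Psi_2-\Psi_2^2=J\Pi(Q_h+Q_m^\perp)\Pi J.$$

Both have norm $O(L^24^{-h})$ by (14).

Each $\Psi_r$ has finite rank. By (1), the injective operator $A_1^{1/2}$ intertwines it with a positive semidefinite operator, whose trace is $\sum_{i>m}d_i$ for $r=1$ and $\sum_{h<i\le m}(1-d_i)$ for $r=2$. Hence the spectrum of $\Psi_r$ lies in $[0,1/4)$.

The function $\chi(s)=(1-\sqrt{1-4s})/2$ has nonnegative Taylor coefficients, and $\chi(z-z^2)=z$ near this spectrum. The holomorphic functional calculus gives $\Psi_r=\chi(\Psi_r-\Psi_r^2)$. Therefore

$$\|\Psi_r\|\le\chi(\|\Psi_r-\Psi_r^2\|)=O(L^24^{-h}).$$

Finally,

$$\Pi Q_m^\perp=\Psi_1+Q_m\Pi Q_m^\perp,\qquad Q_m(I-\Pi)Q_h^\perp=\Psi_2-Q_h\Pi Q_h^\perp-J\Pi Q_m^\perp.$$

Every term on the right has norm $O(L^24^{-h})$. Since $M\le m\le M+h$, both claims follow. ∎

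**Lemma 4.** *The matrix $C_m=[1/(a-b-1/2)]_{a,b=1}^m$ is invertible, with $\|C_m\|\le\pi$ and $\|C_m^{-1}\|=O(\log 2m)$.*

*Proof.* The matrix is a section of a Toeplitz operator whose symbol has constant modulus $\pi$, which gives the first bound. The inversion formula for Cauchy matrices gives

$$|(C_m^{-1})_{ba}|=\frac{\mu_b\,\mu_{m+1-a}}{|a-b-1/2|},\qquad\mu_b=\frac12\prod_{r=1}^{b-1}\Big(1+\frac1{2r}\Big)\prod_{r=1}^{m-b}\Big(1-\frac1{2r}\Big).$$

Taking logarithms shows that $\mu_b=O(\omega_b)$, where $\omega_b=\sqrt{b/(m+1-b)}$. Note that $\omega_{m+1-a}=1/\omega_a$. With $\nu_a^2=(m+1)/(a(m+1-a))$,

$$\frac{\omega_b}{\omega_a}\le1+\Big|\frac{\omega_b}{\omega_a}-\frac{\omega_a}{\omega_b}\Big|=1+|a-b|\,\nu_a\nu_b.$$

So the entries of $C_m^{-1}$ are bounded in absolute value by a constant times $(1+|a-b|)^{-1}+\nu_a\nu_b$. The first of these matrices has row and column sums $O(\log2m)$. The second has norm $\sum_a\nu_a^2=2\sum_{a\le m}1/a$. ∎
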